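# Optimal Balls & Bins in Batches: The Power of a Random Number of Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the leaky bins model of Berenbrink et al., each of $n$ generators creates a ball with probability $\lambda$ in every round. The new balls pick among $n$ bins independently and by the same rule, and every non-empty bin deletes one ball per round. With two choices per ball, the loads are known to stay logarithmic in $n/(1-\lambda)$.

We determine the best long-run average load (and hence mean waiting time) of *any* strategy in this model, up to an additive constant, for all $1/4\le\lambda\le1-\exp(-n^{1/20})$. It is $\log^*\frac1{1-\lambda}\pm O(1)$. For every $d\ge2$, we also determine the optimum to the same precision when a ball may query only $d$ random bins in expectation. The lower bounds hold even if the balls know the whole history. They are matched by a simple rule: draw the number of choices from a power law and join the least loaded one. In contrast, $\mathrm{Greedy}[d]$ with ties broken by bin index has average load $\Omega\bigl(\sqrt{\log\frac1{1-\lambda}}\bigr)$, however $d$ is tuned. For $\lambda=1-n^{-a}$ with constant $a>0$, we also find the trade-off between average and maximum load, up to constant factors.

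## 1 Introduction

When many clients contact a pool of servers at the same moment, each can look up server loads, but none knows where the others are about to go. Berenbrink, Friedetzky, Kling, Mallmann-Trenn, Nagel, and Wastell [7] captured this situation in an infinite balls-into-bins process. In every round, about $\lambda n$ balls are placed in parallel, and each non-empty bin deletes one ball. They studied $\mathrm{Greedy}[d]$, where a ball joins the least loaded of $d$ random bins. Write
$$\varepsilon:=1-\lambda\qquad\text{and}\qquad \ell:=\ln(1/\varepsilon).$$
They showed that in any given round the maximum load is $O(\varepsilon^{-1}\log(n/\varepsilon))$ for $d=1$, and $O(\log(n/\varepsilon))$ for $d=2$ and $\lambda\ge1/4$. Both bounds hold with high probability (w.h.p.), meaning probability $1-n^{-\Omega(1)}$.

Behind these bounds lies a more basic question: *how much waiting is forced by the fact that simultaneous requests cannot see each other?* With coordination, every ball could leave after one round. Without it, there is a conflict. In a stable system only an $\varepsilon$-fraction of the bins is empty on average. So a bin must either hold a large reserve or attract many balls whenever it runs low. But bins that attract many balls are overloaded one round later, an effect known as *herding*.

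We answer the question up to an additive constant. Call $\lambda$ *admissible* if $1/4\le\lambda\le1-\exp(-n^{1/20})$. For $d\ge2$, let $\theta_d\in[3d/4,d)$ be the positive solution of $\theta=d(1-e^{-\theta})$, and define
$$L(d,\lambda):=\frac{\ell}{\theta_d}+\log^*\min\{d,\ell\},\qquad L(\infty,\lambda):=\log^*\ell .$$
Here $\log^*x$ counts how often $\ln$ must be applied to $x$ to reach a value of at most $1$. For admissible $\lambda$ we prove the following.

- **Unrestricted strategies:** The optimal long-run average load is $\log^*(1/\varepsilon)\pm O(1)$. An expected number of $\max\{2,\ell\}$ queries per ball suffices to attain it.
- **$d$ queries per ball:** If a ball may query $d\ge2$ random bins in expectation, the optimum is $L(d,\lambda)\pm O(1)$. It is attained by the greedy rule with a *random* number of choices, drawn from a truncated power law with mean $d$. This rule knows neither $n$ nor $\lambda$, and its guarantee holds in every round.
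- **Fixed number of choices:** With ties broken by bin index, $\mathrm{Greedy}[d]$ has long-run average load $\Omega(\sqrt\ell)$, even if $d$ depends on $n$ and $\lambda$.
- **Average versus maximum load:** Let $\lambda=1-n^{-a}$ for a constant $a>0$, and let $\log^*n\le W\le\sqrt{\ln n}$. Among strategies with average load $O(W)$, the best maximum load in a typical round is $\Theta(\log n/\log W)$.

For example, take $\lambda=1-1/n$. The mean waiting time is $\Theta(\log n)$ under $\mathrm{Greedy}[2]$ and $\Omega(\sqrt{\log n})$ under every $\mathrm{Greedy}[d]$. A random number of choices reduces it to $\log^*n+O(1)$. We have not optimized the additive constants, and our proofs give large ones.

### 1.1 Related Work

We go through the settings closest to ours and point out the ideas that we borrow.

**Sequential Setting.** Azar et al. [3] showed that $\mathrm{Greedy}[d]$, $d\ge2$, places $n$ balls with maximum load $\ln\ln n/\ln d+O(1)$. Section 3.3 uses a form of their layered induction, applied to bins *below* the average. Czumaj and Stemann [9] let the number of choices adapt to the observed loads and measure its average. Peres et al. [20] analyze the $(1+\beta)$-process, in which the number of choices is randomly one or two. Their exponential potential is also the main tool of [7]. Our strategy gives the loads a heavy upper tail, so we need a different potential.

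**Parallel Setting.** Adler et al. [2] trade communication rounds against maximum load for a single batch. Lenzen and Wattenhofer [13] reach load two in $\log^*n+O(1)$ rounds, because ever fewer unplaced balls can afford ever more requests. Our iterated logarithm comes from the same mechanism with the roles reversed: ever fewer low bins can be given ever more balls. In our model, however, a ball commits at once and a bin cannot reject it.

**Infinite Processes.** Adler et al. [1] store each ball in two queues and obtain constant expected waiting time for a small constant arrival rate. Apart from [7], the closest work is by Berenbrink et al. [5]. Their bins have finite capacity, and rejected balls retry in the next round. With the best capacity, the system holds $O(1+\sqrt\ell)$ balls per bin and the waiting time is $O(\sqrt\ell+\log\log n)$ w.h.p. We reduce the number of balls per bin to $\log^*\ell+O(1)$, using more queries but no retries. Our bound concerns the mean waiting time, and our lower bounds do not cover retries. Random deletions in a sequential process are treated in [8].

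**Batch Processes.** Without deletions and with batches of size $n$, the maximum load of $\mathrm{Greedy}[2]$ exceeds the average by $O(\log n)$ [4], and in fact by $\Theta(\log n/\log\log n)$ [16]. In the sequential process this gap is doubly logarithmic [6]. For large batches, Los and Sauerwald show that more choices can hurt [15] and that a tuned $(1+\beta)$-process has an asymptotically optimal gap [17]. Randomizing the number of choices to limit herding therefore appears already in their work. We use a distribution that spreads over many scales, in the spirit of the degree distributions of LT codes [18].

**Queuing Processes.** Mitzenmacher [19] describes herding under old load information. Goren et al. [12] consider fully informed dispatchers that act simultaneously, and optimize a quadratic objective for a single round. We optimize the long-run average. The step in Section 3.4 from rare idleness to a bound on the total load follows the drift method of Eryilmaz and Srikant [11].

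### 1.2 Model & Preliminaries

We use the model of [7], with $n\ge2$ initially empty bins. Round $t=1,2,\dots$ begins with one deletion from each non-empty bin. Then each of $n$ generators independently creates a ball with probability $\lambda<1$, and the new balls are placed simultaneously.

**Strategies.** A *strategy* selects a probability vector $p(t)$ before the balls of round $t$ are generated. This vector may depend on $n$, $\lambda$, $t$, the whole history, and shared random bits. Each new ball independently joins bin $i$ with probability $p_i(t)$. All balls use the same vector, which expresses that clients are anonymous. (Otherwise generator $i$ could simply feed bin $i$.)

A strategy is *$d$-limited* if always $p_i(t)\le d/n$. Every strategy is $\infty$-limited. Suppose a ball queries independent uniform bins, stops adaptively, and joins a queried bin. If it makes at most $d$ queries in expectation, whatever the history, then the strategy is $d$-limited by a union bound. Greedy rules sample with replacement and break ties in favor of the smaller index.

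**Notation.** Let $X_i(t)$ be the load of bin $i$ at the end of round $t$. The balls of round $t$ see the load $Y_i(t):=(X_i(t-1)-1)^+$, and $A_i(t)$ of them join bin $i$. Thus $X_i(t)=Y_i(t)+A_i(t)$. The *rate* of bin $i$ is $\mu_i(t):=\lambda np_i(t)$.

Let $\varnothing(t)$ and $S(t)$ be the averages of $X(t)$ and $Y(t)$, and let $\overline\varnothing(T):=\frac1T\sum_{t=1}^T\mathbb E[\varnothing(t)]$. Let $\eta(t)$ be the fraction of bins that are empty at the end of round $t$, and $\sigma(t)$ the fraction of generators that create no ball in it. Then
$$S(t+1)=S(t)+\eta(t)-\sigma(t),\qquad S(t)\le\varnothing(t)\le S(t)+1.\tag{1}$$
We often drop $t$ and mark values of round $t+1$ with a prime.

By Little's law [14], the mean waiting time in a stationary system is $\mathbb E[\varnothing]/\lambda$. Since $\varepsilon L(d,\lambda)=O(1)$, the estimate $L(d,\lambda)\pm O(1)$ applies to both quantities. All hidden constants are absolute, except that they may depend on $a$ when $\lambda=1-n^{-a}$.

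**Probabilistic Preliminaries.** Let $\mathcal F_t$ be the history just before the balls of round $t$ are generated. For real numbers $w_i$,
$$\mathbb E\Bigl[e^{\sum_iw_iA_i}\Bigm|\mathcal F_t\Bigr]=\Bigl(1+\frac1n\sum_i\mu_i(e^{w_i}-1)\Bigr)^n\le\exp\Bigl(\sum_i\mu_i(e^{w_i}-1)\Bigr).\tag{2}$$
Given $\mathcal F_t$, the $A_i$ are negatively associated (Theorem A.1).

For $d\ge2$, the convex function $\varphi_d(\theta):=\theta-d(1-e^{-\theta})$ has roots $0$ and $\theta_d$. Since $\varphi_d(3d/4)<0<\varphi_d(d)$, we have $3d/4\le\theta_d<d$. In particular $\theta_d-1/2\ge d/2$, so
$$\varphi_d'(\theta)\ge1-de^{-d/2}\ge1/4\qquad\text{for }\theta\ge\theta_d-1/2.\tag{3}$$

## 2 Lower Bounds

This section contains three results. The first applies to every strategy, the second shows that no fixed number of choices approaches the unrestricted optimum, and the third shows what a small average load costs in maximum load.

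**Theorem 2.1 (Average Load).** *Let $\lambda$ be admissible, $d\in[2,\infty]$, and $T\ge\varepsilon^{-3}$. Every $d$-limited strategy satisfies $\overline\varnothing(T)\ge L(d,\lambda)-O(1)$.*

**Theorem 2.2 (Herding).** *Let $\lambda$ be admissible, $d\ge1$ an integer, and $T\ge\varepsilon^{-3}+2n$. With ties broken by index, $\mathrm{Greedy}[d]$ satisfies $\overline\varnothing(T)=\Omega(\min\{d,n\}+\ell/d)=\Omega(\sqrt\ell)$.*

**Theorem 2.3 (Maximum Load).** *Let $\lambda=1-n^{-a}$ for a constant $a>0$, and let $n$ be sufficiently large. Let $3\le W\le(\ln n)^{2/3}$ and $T\ge\varepsilon^{-3}$. If a strategy satisfies $\overline\varnothing(T)\le W$, then with probability at least $1/2$ its maximum load in a uniformly random round $t\in[T]$ is $\Omega(\ln n/\ln W)$.*

### 2.1 Average Load – Proof of Theorem 2.1

We may assume that $\ell$ exceeds a large constant, since otherwise $L(d,\lambda)=O(1)$. Then $n\ge\ell^{20}$ is large as well.

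Pick $(t,i)$ uniformly from $[T]\times[n]$. Write $X,Y,A,\mu$ for the values of bin $i$ in round $t$, and $Y'=(X-1)^+$. Let $\mathcal F$ consist of $t$, $i$, and $\mathcal F_t$. With $\pi_k:=\Pr(X\le k)$, we have $\overline\varnothing(T)=\sum_{k\ge0}(1-\pi_k)$. We show that $\pi_0$ is small and that $\pi_k$ cannot grow quickly.

Since the system starts empty, telescoping over $t$ gives
$$\mathbb E[f(Y')]\le\mathbb E[f(Y)]\qquad\text{for every non-increasing }f.\tag{4}$$

**Observation 2.4.** *We have $\pi_0\le2\varepsilon$ or $\overline\varnothing(T)\ge1/(4\varepsilon)$.*

*Proof.* Summing (1) gives $\pi_0=\varepsilon+\mathbb E[S(T+1)]/T$. Suppose $\pi_0>2\varepsilon$. As $S$ grows by at most one per round, $\mathbb E[S(T+1-j)]\ge\varepsilon T-j$. Summing over $1\le j\le\varepsilon T$ gives $\overline\varnothing(T)\ge\varepsilon(\varepsilon T-1)/2\ge1/(4\varepsilon)$. ∎

The first growth bound uses that no single bin has rate above $d$.

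**Lemma 2.5.** *If $d\le\ell$ and $\theta:=\theta_d+1/\ell$, then $\pi_k\le2\pi_0e^{\theta k+2d}$ for all $k\ge0$.*

*Proof.* We use (2), (3), and the inequality $1-x\ge e^{-x-x^2}$ for $x\in[0,1/2]$. They give
$$\mathbb E[e^{-\theta(A-1)}\mid\mathcal F]\ge\exp\bigl(\varphi_d(\theta)-d^2/n\bigr)\ge\exp\bigl(1/(4\ell)-\ell^2/n\bigr)\ge1.$$
Let $f(y):=(e^{-\theta y}-e^{-\theta k})^+$. By Jensen's inequality, $\mathbb E[f(Y+A-1)\mid\mathcal F]-f(Y)\ge0$. If $Y=k$, this difference is at least
$$\Pr(A=0\mid\mathcal F)\,f(k-1)\ge e^{-2d-\theta k}(e^\theta-1).$$
Moreover, $Y'=Y+A-1$ unless $X=0$. Together with (4), this yields
$$\Pr(Y=k)\,e^{-2d-\theta k}(e^\theta-1)\le\mathbb E[f(Y+A-1)-f(Y')]=\pi_0(e^\theta-1).$$
So $\Pr(Y=k)\le\pi_0e^{\theta k+2d}$ for every $k$. Sum this geometric series and use $\pi_k\le\Pr(Y\le k)$. ∎

The second growth bound uses only that the average rate is at most one.

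**Lemma 2.6.** *If $1\le y\le n/2$ and $\pi_k\le e^{-3y}$, then $\pi_{k+1}\le1/y$.*

*Proof.* By (4), $v:=\Pr(Y\le k)\ge\Pr(Y'\le k)=\pi_{k+1}$. Suppose $v>1/y$. Since $\mathbb E[\mu]\le1$, we have $\mathbb E[\mu\mid Y\le k]<y$. The function $(1-\mu/n)^n$ is convex and decreasing on $[0,n]$, so
$$\pi_k\ge\Pr(Y\le k,\ A=0)\ge v(1-y/n)^n>e^{-2y}/y\ge e^{-3y}.$$
This contradicts the assumption. ∎

*Proof of Theorem 2.1.* Since $1/(4\varepsilon)\ge L(d,\lambda)$, we may assume $\pi_0\le2\varepsilon$. Let $b:=\min\{d,\ell\}$. Put $k_0:=\lfloor(\ell-3d)/(\theta_d+1/\ell)\rfloor$ if $d\le\ell/3$, and $k_0:=0$ otherwise. In both cases (using Lemma 2.5 in the first),
$$k_0\ge\ell/\theta_d-O(1),\qquad\pi_{k_0}\le4e^{-b},\qquad\sum_{k\le k_0}\pi_k=O(1).$$

Define $y_0:=b$ and $y_{j+1}:=(\ln y_j)/3$, and let $J$ be the first index with $y_J<3$. By induction, $y_j\ge\ln^{(j)}(b)/6$ as long as the $j$-fold logarithm $\ln^{(j)}(b)$ is at least $18$. Hence $J\ge\log^*b-O(1)$.

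We have $4e^{-b}\le1/b$ for $b\ge3$, so Lemma 2.6 gives $\pi_{k_0+j}\le1/y_j$ for all $j<J$. These bounds sum to at most one, because $y_{j+1}\le y_j/2$. Therefore
$$\overline\varnothing(T)\ge\sum_{k<k_0+J}(1-\pi_k)\ge k_0+J-O(1)\ge L(d,\lambda)-O(1).\qquad∎$$

### 2.2 Herding – Proof of Theorem 2.2

If $k\le n$ balls join a bin in round $t$, they contribute at least $1+\dots+k\ge k^2/2$ to the sum of its loads over rounds $t,\dots,t+n-1$. Under $\mathrm{Greedy}[d]$, the $r:=\lceil n/d\rceil$ lowest bins have total rate at least $\lambda n(1-1/e)\ge n/8$. Hence
$$\sum_i\mathbb E[A_i^2\mid\mathcal F_t]\ge\sum_i\mu_i^2\ge\frac{n^2}{64r}.$$
Summing over $t\le T-n$ gives $\overline\varnothing(T)=\Omega(\min\{d,n\})$. The strategy is also $2d$-limited, so Theorem 2.1 gives $\overline\varnothing(T)\ge\ell/(2d)-O(1)$. The two bounds together prove the theorem. ∎

### 2.3 Maximum Load – Proof of Theorem 2.3

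Set
$$c:=\frac{\min\{a,1\}}2,\qquad k:=\lceil8W\rceil,\qquad m:=\frac{c\ln n}{3(k+1)},\qquad M:=\Bigl\lfloor\frac{c\ln n}{30\ln W}\Bigr\rfloor .$$
Then $m\to\infty$, $k=o(M)$, and $M/m\le W$. A bin with rate at least $m$ receives at least $M$ balls with probability at least $(m/M)^Me^{-2m}\ge n^{-1/4}$.

Pick $t\in[T]$ uniformly. With probability at least $3/4-o(1)$, we have $t\le T-k$ and $S(t)\le4W$. In that case the set $B_0$ of bins with $Y_i(t)\le k$ has size at least $n/2$. For $j=0,\dots,k$, suppose we have a set $B_j$ of size at least $\frac n2e^{-3mj}\ge\sqrt n/2$, and consider round $t+j$.

(a) Suppose at least half of $B_j$ has rate at least $m$. By negative association, one of these bins receives at least $M$ balls, except with probability $\exp(-n^{1/4}/4)$. Its load after round $t+k$ is then at least $M-k$, and we stop.

(b) Otherwise, let $B_{j+1}$ consist of the bins in $B_j$ that receive no ball. Its expected size is at least $|B_j|e^{-2m}/2$. By negative association, its variance is at most its mean. Chebyshev's inequality gives $|B_{j+1}|\ge|B_j|e^{-3m}$, except with probability $O(n^{-1/2})$.

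The exceptional probabilities sum to $o(1)$. If we never stop, all bins of $B_{k+1}$ are empty after round $t+k$, so $\eta(t+k)\ge n^{-c}/2$. But $\pi_0\le2n^{-a}$ by Observation 2.4, so Markov's inequality bounds the probability of this by $4n^{c-a}=o(1)$. Thus, with probability at least $3/4-o(1)$, we have $t+k\le T$ and the maximum load after round $t+k$ is at least $M-k$. The same probability bound follows for a uniformly random round. ∎

## 3 The Random-Choice Process

We now define the strategy $\mathrm{Pareto}[d]$ for $d\in[2,\infty]$. Each ball draws $\omega$ uniformly from $(0,1)$ and sets
$$D:=\begin{cases}\lceil\omega^{-5/4}\rceil&\text{if }\omega>\tau,\\2&\text{otherwise.}\end{cases}$$
It then joins the least loaded of $D$ random bins. The cutoff $\tau\in[0,1]$ is chosen so that $\mathbb E[D]=d$. This is possible because the mean moves continuously from $2$ to $\infty$ as $\tau$ falls from $1$ to $0$. Note that $D\ge2$ always, and that $\mathrm{Pareto}[2]$ is $\mathrm{Greedy}[2]$.

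**Theorem 3.1 (Stability).** *Let $\lambda\in[1/4,1)$ and $d\in[2,\infty]$. Under $\mathrm{Pareto}[d]$, the Markov chain $X$ is positive recurrent.*

**Theorem 3.2 (Average Load).** *Let $\lambda$ be admissible and $d\in[2,\infty]$. In every round, and in the stationary distribution, $\mathrm{Pareto}[d]$ satisfies*
$$\mathbb E[\varnothing]\le L(d,\lambda)+O(1).$$
*Moreover, $\varnothing\le2L(d,\lambda)+O(1)$ with probability $1-O(\varepsilon+1/n)$.*

**Theorem 3.3 (Maximum Load).** *Let $\lambda=1-n^{-a}$ for a constant $a>0$, and let $n$ be sufficiently large. Let $3\le W\le(\ln n)^{2/3}$ and $d:=(\ln n)/W$. In every round, $\mathrm{Pareto}[d]$ has expected average load $O(W+\log^*n)$ and, w.h.p., maximum load $O(\ln n/\ln W)$.*

Theorems 3.2 and 3.3 complement Theorems 2.1 and 2.3, and together they give the tight bounds stated in the introduction.

The *depth* of bin $i$ is $Z_i(t):=S(t)-Y_i(t)$, and we write $\|Z\|:=\sum_i|Z_i|$. All three proofs rest on the following lemma. It says that a typical bin is within a constant of the average, except with exponentially small probability.

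**Lemma 3.4 (Smoothness).** *Let $\lambda\in[1/4,1)$ and $d\in[2,\infty]$. In every round, $\mathbb E[e^{\|Z\|/32}]\le e^{O(n)}$.*

**Analysis Overview.** Section 3.1 proves Lemma 3.4 with a potential that flattens as we go back in time. Stability follows in Section 3.2. Section 3.3 studies the bins below the average. The fraction of bins beyond a given depth first falls at tower speed, and after $\log^*d+O(1)$ levels the remaining bins have a rate close to $d$. From there, each level gains a factor of about $e^{-\theta_d}$. So only an $O(\varepsilon)$-fraction of the bins is deeper than $L(d,\lambda)+O(1)$. An empty bin has depth $S$, which lets us bound $S$ in Section 3.4.

We first describe the rates. Let $h(u):=\mathbb E[D(1-u)^{D-1}]$, a non-increasing function with $h(0)=d$. Order the bins by load and then by index. A ball avoids the $r$ lowest bins with probability $\mathbb E[(1-r/n)^D]$. Hence the $r$-th lowest bin has rate
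$$\lambda n\int_{(r-1)/n}^{r/n}h(u)\,du.\tag{5}$$
Claims 3.5 and 3.6 below are elementary and are proved in Appendix B.

**Claim 3.5.** *The following bounds hold uniformly in $d$.*

(a) *$h(u)=O(u^{-1/5})$ for $u\in(0,1]$, and $h(1-v)=O(v)$ for $v\in[0,1/2]$.*

(b) *$h(u)\ge\min\{d,u^{-1/5}\}/16$ for $u\in(0,1/2]$.*

(c) *If $d<\infty$, then $D\le d^5+1$ and $h(u)\ge d(1-d^5u)$.*

### 3.1 Bounding the Smoothness

For a scale $s>0$, define
$$f_s(x):=\int_0^{|x|}\min\{y/s,1\}^2\,dy,\qquad\Phi_s(x_1,\dots,x_n):=\min_{m\in\mathbb R}\sum_if_s(x_i-m).$$
The function $f_s$ is even, convex, and continuously differentiable, with $|f_s'|\le1$. Deletions cannot increase $\Phi_s$, because the map $x\mapsto(x-1)^+$ is 1-Lipschitz and can be applied to $m$ as well. Put $\kappa:=1/200$.

**Claim 3.6.** *For $s\ge2$, real $z$, and integers $k\ge0$,*
$$f_{s-\kappa}(z+k)\le f_s(z)+kf_s'(z)+\tfrac1{16}|f_s'(z)|+\rho(k),\qquad\text{where }\rho(k):=\min\{3k,\,10k^4/s^2\}.$$

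**Lemma 3.7.** *For $s\ge2$,*
$$\mathbb E\bigl[e^{\Phi_{s-\kappa}(Y')/16}\bigm|\mathcal F_t\bigr]\le e^{\Phi_s(Y)/16+O(n/s^2)}.$$

*Proof.* All expectations are conditional on $\mathcal F_t$. Let $m$ attain the minimum in $\Phi_s(Y)$. Put $g_i:=f_s'(Y_i-m)$ and $\Gamma:=\sum_i|g_i|$. Minimality gives $\sum_ig_i=0$. By Claim 3.6,
$$\Phi_{s-\kappa}(Y')\le\Phi_{s-\kappa}(Y+A)\le\Phi_s(Y)+\frac\Gamma{16}+\sum_ig_iA_i+\sum_i\rho(A_i).\tag{6}$$

We start with the first sum. Let $I$ and $J$ be the first two samples of a ball. Since $g_i$ is non-decreasing in $Y_i$, the ball joins a bin whose $g$-value is at most $\xi:=\min\{g_I,g_J\}$. Using $\mathbb E[g_J]=0$ and Jensen's inequality,
$$\mathbb E[\xi]=-\tfrac12\mathbb E|g_I-g_J|\le-\frac{\Gamma}{2n},\qquad\mathbb E[\xi^2]\le\frac{2\Gamma}n.$$
As $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{\xi/8}]-1\le-\Gamma/(32n)$. Now (2) and $\lambda\ge1/4$ give
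$$\mathbb E\bigl[e^{\sum_ig_iA_i/8}\bigr]\le e^{-\Gamma/128}.\tag{7}$$

For the second sum, note that $\rho(k)/8\le\min\{k,2k^4/s^2\}$. Let $\beta_i:=e^3\mu_i$, so that $\mathbb E[e^{3A_i-\beta_i}]\le1$ by (2). For $k>\beta_i$,
$$e^{\rho(k)/8}-1\le2k^4e^k/s^2\le48e^{3k-\beta_i}/s^2.$$
Splitting according to whether $A_i\le\beta_i$, we obtain
$$\mathbb E\bigl[e^{\rho(A_i)/8}\bigr]\le e^{2\beta_i^4/s^2}+48/s^2\le e^{(2\beta_i^4+48)/s^2}.$$
By (5), Jensen's inequality, and Claim 3.5(a), we have $\sum_i\mu_i^4\le n\int_0^1h^4=O(n)$. Since $\rho$ is non-decreasing, negative association gives
$$\mathbb E\bigl[e^{\sum_i\rho(A_i)/8}\bigr]\le e^{O(n/s^2)}.\tag{8}$$

Divide (6) by $16$, exponentiate, and apply the Cauchy–Schwarz inequality with (7) and (8). The factors $e^{\Gamma/256}$ and $e^{-\Gamma/256}$ cancel, and the lemma follows. ∎

*Proof of Lemma 3.4.* Apply Lemma 3.7 to round $t-j$ with $s=2+j\kappa$, for $j=1,\dots,t-1$. Since $Y(1)=0$ and $\sum_j(2+j\kappa)^{-2}=O(1)$, we get $\mathbb E[e^{\Phi_2(Y(t))/16}]\le e^{O(n)}$. Finally, $f_2(x)\ge|x|-2$ implies
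$$\|Z\|\le2\min_m\sum_i|Y_i-m|\le2\Phi_2(Y)+4n.\qquad∎$$

Since $x\le64e^{x/64}$, Lemma 3.4 yields an absolute constant $B\ge1$ with
$$\Pr(\|Z\|>Bn)\le\mathbb E\bigl[\|Z\|\cdot\mathbf 1\{\|Z\|>Bn\}\bigr]\le e^{-n}.\tag{9}$$
We call a round *smooth* if $\|Z\|\le Bn$.

### 3.2 Stability

*Proof of Theorem 3.1.* Every arrival vector with at most $n$ balls has positive probability. So the empty state has a self-loop and can be reached from every state. Conversely, any state can be reached by filling the bins one after another, giving each a surplus for the deletions it will suffer later. The chain is therefore irreducible and aperiodic.

A bin that is empty at the end of a round had $Y_i=0$ and thus $Z_i=S$. Hence $\eta S\le\|Z\|/n$. The variable $\sigma$ has mean $\varepsilon$ and is independent of $S$. By (1) and (9),
$$\mathbb E[S'^2]-\mathbb E[S^2]\le2\,\mathbb E[\eta S]-2\varepsilon\,\mathbb E[S]+1\le O(1)-2\varepsilon\,\mathbb E[S].$$
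Summing over the rounds gives $\overline\varnothing(T)=O(1/\varepsilon)$ for all $T$. If the chain were not positive recurrent, the probability of every finite set of states would tend to zero. Then $\overline\varnothing(T)$ would be unbounded. ∎

The chain converges to its stationary distribution. By Fatou's lemma, (9) and the bound $\mathbb E[\varnothing]=O(1/\varepsilon)$ hold there too.

**Observation 3.8.** *In every round, the average and the maximum load are stochastically dominated by their stationary counterparts.*

*Proof.* In one round, the sorted load vector $x$ becomes the sorted version of $(x-1)^++A$, where $A$ is indexed by rank. By (5), the law of $A$ does not depend on $x$. For fixed $A$, this update preserves the coordinatewise order. Run an initially empty copy and a stationary copy with the same vectors $A$. ∎

From now on, the chain is stationary and indexed by $t\in\mathbb Z$, and $\lambda$ is admissible. We also assume that $\ell$, and with it $n\ge\ell^{20}$, exceeds a large absolute constant. For smaller $\ell$, Theorem 3.2 follows from $\mathbb E[\varnothing]=O(1/\varepsilon)$.

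### 3.3 Bounding the Depth

To treat all $d$ at once, set $b:=d$ if $d\le\ell$, and $b:=\ell/16$ otherwise. Let $K:=(16b)^5$. Then $2\le b\le\ell$ and
$$\ell/\theta_b+\log^*b\le L(d,\lambda)+O(1).\tag{10}$$
For $u\le1/2$, Claim 3.5 gives
$$h(u)\ge\min\{b,u^{-1/5}\}/16\qquad\text{and}\qquad h(u)\ge b(1-Ku).\tag{11}$$
If $d>\ell$, the second bound follows from part (b) of the claim for $u\le\ell^{-5}$, and it is trivial for larger $u$.

Let $U(z)$ be the fraction of bins of depth greater than $z$. Let $u_i$ be the fraction of bins $j$ with $Y_j\le Y_i$. Note that $u_i\le U(z)$ whenever $Z_i>z$.

**Observation 3.9.** *For every bin $i$:*

(a) *$\mu_i\ge\lambda h(u_i)$ and $Z_i'\le Z_i+1+u_i-A_i$.*

(b) *If $Z_i\le z$, then $Z_i'\le z+1+U(z)$.*

*Proof.* The bound on the rate follows from (5). By (1), $Z_i'\le Z_i+1+\eta-A_i$. Here $\eta$ is at most the fraction of bins with $Y_j=0$, which is at most $u_i$. This proves (a). If $S>z$, that fraction is also at most $U(z)$. If $S\le z$, then $Z_i'\le S'\le z+1$. This proves (b). ∎

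The next lemma passes from one depth to the next.

**Lemma 3.10.** *Let $z\ge0$, $0<u\le1/100$, and $\delta\ge e^{-\sqrt n}$. Suppose $m:=\lambda h(u)\ge1.9$ and $\Pr(U(z)>u)\le\delta$. Then, for every $x\ge0$,*
$$\Pr\Bigl(U(z+1+u+x)>\max\{60e^{-x-m/10},\,n^{-1/2}\}\Bigr)\le n^3\delta.$$

*Proof.* We prove the bound for round $0$. Let $T:=n^2$, and let $\mathcal G_t$ be the event that $U(z)\le u$ in round $t$. Let $\mathcal G$ be the event that $\mathcal G_{-T},\dots,\mathcal G_{-1}$ hold and round $-T$ is smooth. It fails with probability at most $(T+1)\delta$.

Call bin $i$ *deep* if $Z_i(0)>z+1+u+x$. Assume that $\mathcal G$ holds and that $i$ is deep. Let $j_i\le T$ be maximal such that $Z_i(t)>z$ for all $-j_i\le t\le-1$. Observation 3.9(b) shows that $j_i\ge1$, and that $Z_i(-j_i)\le z+1+u$ if $j_i<T$. If $j_i=T$, then $Z_i(-j_i)\le Bn$. By Observation 3.9(a),
$$\sum_{t=-j_i}^{-1}\bigl(1+u-A_i(t)\bigr)>x-Bn\cdot\mathbf 1\{j_i=T\}.\tag{12}$$

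Now fix a set $R$ of $r$ bins and numbers $j_i\in[T]$ for $i\in R$. Consider
$$M:=\prod_{i\in R}\prod_{t=-j_i}^{-1}e^{1+u-A_i(t)}\,\mathbf 1\{\mathcal G_t\text{ and }Z_i(t)>z\}.$$
The indicators of round $t$ are $\mathcal F_t$-measurable, and each implies $\mu_i(t)\ge m$. Also, $1+u-(1-1/e)m\le-m/10$. Applying (2) round by round gives $\mathbb E[M]\le\prod_{i\in R}e^{-j_im/10}$.

We use Markov's inequality with (12) and sum over all choices of the $j_i$. The probability that $\mathcal G$ holds and all bins of $R$ are deep is then at most $q^r$, where
$$q:=e^{-x}\Bigl(\sum_{j\ge1}e^{-jm/10}+e^{Bn-Tm/10}\Bigr)\le7e^{-x-m/10}.$$
Take $r:=\lceil n\max\{60e^{-x-m/10},n^{-1/2}\}\rceil$. The probability that $\mathcal G$ holds and at least $r$ bins are deep is at most $(enq/r)^r\le e^{-r}\le\delta$. The total failure probability is at most $(T+2)\delta\le n^3\delta$. ∎

Iterating this lemma produces the iterated logarithm.

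**Lemma 3.11.** *There is a number $0\le z_0\le\log^*b+O(1)$ such that the following holds, except with probability $e^{-\sqrt n/2}$. Every bin $i$ with $x:=Z_i-z_0>0$ satisfies*
$$u_i\le\max\Bigl\{\frac{e^{-x}}{200bK},\ n^{-1/2}\Bigr\}.\tag{13}$$

*Proof.* Let $v:=1/(100K)$, and note that $v\ge\ell^{-10}\ge n^{-1/2}$. We first find $0\le z_1\le\log^*b+O(1)$ with
$$\Pr(U(z_1)>v)\le n^{O(\log^*n)}e^{-\sqrt n}.\tag{14}$$
Fix a sufficiently small constant $v_0$, and then a sufficiently large constant $b_0$. In a smooth round, $U(z)\le B/z$. So if $b\le b_0$, we can take $z_1:=B/v=O(1)$.

If $b>b_0$, we start at depth $B/v_0$, where $U\le v_0$ except with probability $e^{-n}$. Define $v_{k+1}:=\max\{\exp(-v_k^{-1/6}),v\}$. By (11), $m_k:=\lambda h(v_k)$ is at least $\min\{b,v_k^{-1/5}\}/20\ge1.9$. By the choice of $v_0$ and $b_0$,
$$60e^{-m_k/10}\le\max\bigl\{60\exp(-v_k^{-1/5}/200),\ 60e^{-b/200}\bigr\}\le v_{k+1}.$$
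Thus Lemma 3.10 with $x=0$ improves the bound $v_k$ to $v_{k+1}$. This adds $1+v_k$ to the depth and multiplies the failure bound, initially $e^{-\sqrt n}$, by $n^3$.

As long as $v_{k+1}>v$, the numbers $y_k:=v_k^{-1/12}$ satisfy $y_{k+1}=\exp(y_k^2/12)\ge e^{y_k}$. So $v$ is reached after at most $\log^*(1/v)+O(1)=\log^*b+O(1)$ steps, and the $v_k$ used on the way sum to $O(1)$. This proves (14).

By (11), $\lambda h(v)\ge0.95b\ge1.9$. Apply Lemma 3.10 to (14) with each $x=j\in\{0,\dots,n\}$. Except with probability $e^{-\sqrt n/2}$,
$$U(z_1+2+j)\le\max\{60e^{-j-0.095b},\,n^{-1/2}\}$$
holds for all these $j$. By monotonicity of $U$, it then holds for all integers $j\ge0$. Since $bKe^{-0.095b}$ is bounded by an absolute constant, (13) follows with $z_0:=z_1+C$ for a large absolute constant $C$. ∎

Beyond depth $z_0$, the rates are close enough to $b$ to give the sharp exponent.

**Lemma 3.12.** *Let $\theta:=\theta_b-1/\ell$. For every bin $i$ and every $x\ge0$,*
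$$\Pr(Z_i\ge z_0+x)=O\bigl(e^{-\theta(x-2)}+\ell e^{-\sqrt n/2}\bigr).$$

*Proof.* Let $\vartheta:=\theta-1/4\ge1$ and $z:=Z_i-z_0$. We apply the drift bound of Lemma A.3 to $G:=e^{\theta z}+e^{\vartheta z}$, with the exceptional event of Lemma 3.11.

The depth grows by at most $2$ per round, so $G'\le e^{2\ell}G$. If $z\le0$, then both $G$ and $G'$ are at most $g:=2e^{2\theta}$, and condition (i) of Lemma A.3 holds.

Suppose now that $z>0$ and that (13) holds. Put $\xi:=1+u_i-A_i$, so that $z'\le z+\xi$. By (11), $\mu_i\ge b-b\varepsilon-bKu_i$. For $\alpha\in\{\theta,\vartheta\}$, inequality (2) gives
$$\ln\mathbb E[e^{\alpha\xi}\mid\mathcal F_t]\le\varphi_b(\alpha)+b\varepsilon+2bKu_i\le\varphi_b(\alpha)+\frac1{4\ell}+\frac{e^{-z}}{100}.$$
The last step uses $b\varepsilon+2bKn^{-1/2}=O(\ell^{-4})$. By (3), we have $\varphi_b(\theta)\le-1/(4\ell)$ and $\varphi_b(\vartheta)\le-1/16-1/(4\ell)$. Therefore
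$$\mathbb E[e^{\theta\xi}\mid\mathcal F_t]\le1+e^{-z}/50,\qquad\mathbb E[e^{\vartheta\xi}\mid\mathcal F_t]\le1-1/50.$$
It follows that
$$\mathbb E[G'\mid\mathcal F_t]-G\le\bigl(e^{(\theta-1)z}-e^{\vartheta z}\bigr)/50\le0.$$
Moreover, $\mu_i\ge1.9$, so $A_i\ge2$ with probability at least $1/2$. In that case $\xi\le-0.99$ and $G'\le3G/4$. Thus condition (ii) holds. Lemma A.3 with $y=e^{\theta x}$ completes the proof. ∎

### 3.4 Bounding the Average Load

*Proof of Theorem 3.2.* Let $j\in\{1,2\}$ and $H:=z_0+2+j\ell/\theta$. Since $\ell/\theta\le\ell/\theta_b+1$, inequality (10) gives $H\le jL(d,\lambda)+O(1)$.

We integrate the tail bound of Lemma 3.12 from depth $H$ up to depth $Bn$, and use (9) for rounds that are not smooth. This gives
$$\mathbb E[(Z_i-H)^+]=O\bigl(\varepsilon^j+n\ell e^{-\sqrt n/2}\bigr)=O(\varepsilon^j).$$
Every bin counted by $\eta$ has depth $S$. Hence
$$\mathbb E[\eta\cdot(S-H)^+]\le\frac1n\sum_i\mathbb E[(Z_i-H)^+]=O(\varepsilon^j).\tag{15}$$

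Let $Q:=\bigl((S-H-2)^+\bigr)^2$. Since $S'-S=\eta-\sigma\in[-1,1]$,
$$\begin{aligned}Q'-Q&\le2(S-H-2)^+(\eta-\sigma)+(\eta+\sigma^2)\,\mathbf 1\{S>H+1\}\\&\le2\eta\,(S-H)^+-2\sigma\,(S-H-2)^++\sigma^2.\end{aligned}$$
As $\mathbb E[S]<\infty$, Lemma A.2 shows that $\mathbb E[Q'-Q]\ge0$. The variable $\sigma$ is independent of $S$, with $\mathbb E[\sigma]=\varepsilon$ and $\mathbb E[\sigma^2]\le\varepsilon^2+\varepsilon/n$. Using (15) and dividing by $2\varepsilon$, we get
$$\mathbb E[(S-H-2)^+]=O(\varepsilon^{j-1}+1/n).$$

Recall that $\varnothing\le S+1$. The case $j=1$ gives the bound on the expectation. The case $j=2$ and Markov's inequality give the bound on the probability. Observation 3.8 transfers both to every round. ∎

### 3.5 Bounding the Maximum Load

*Proof of Theorem 3.3.* Here $L(d,\lambda)=O(W+\log^*n)$. By Theorem 3.2, the average load is $O(W+\log^*n)$, both in expectation and w.h.p. It remains to bound the *height* $z:=-Z_i$ of a bin. We apply Lemma A.3 to $G:=W^z$. The exceptional event is that the round is not smooth.

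By (1), we always have $z'\le z+A_i+1$, so $G'\le W^{n+1}G$. Let $k:=CW$ for a large constant $C$. If $z\le k$, then (2) and $\mu_i\le d$ give
$$\mathbb E[G'\mid\mathcal F_t]\le W^{k+1}e^{dW}=nW^{k+1}=:g.$$
So condition (i) holds.

Suppose that $z>k$ and that the round is smooth. Then at most a $B/k$-fraction of the bins has load at least $Y_i$. By (5) and Claim 3.5(a), $\mu_i\le h(1-B/k)\le1/(4W)$. Since $Y_i\ge1$, we have $z'\le z+A_i+\sigma-1$. The generators are independent, so
$$\mathbb E[W^{A_i+\sigma}\mid\mathcal F_t]\le\exp\bigl(\mu_iW+\varepsilon n(W^{1/n}-1)\bigr)\le e^{1/4}W^{2\varepsilon}\le W.$$
With probability at least $1/2$, we have $A_i=0$ and $\sigma\le1/2$, and then $G'\le3G/4$. So condition (ii) holds.

Lemma A.3 with $y=n^2g$ gives $\Pr(z\ge k+1+3\ln n/\ln W)=O(n^{-2})$. Take a union bound over the bins and use $X_i(t)\le Y_i(t+1)+1$. The stationary maximum load is then w.h.p.
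$$O(W+\log^*n+\ln n/\ln W)=O(\ln n/\ln W).$$
Observation 3.8 transfers this bound to every round. ∎

## References

[1] M. Adler, P. Berenbrink, and K. Schröder. Analyzing an infinite parallel job allocation process. In *ESA*, 1998.

[2] M. Adler, S. Chakrabarti, M. Mitzenmacher, and L. Rasmussen. Parallel randomized load balancing. *Random Structures & Algorithms*, 13(2), 1998.

[3] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 29(1), 1999.

[4] P. Berenbrink, A. Czumaj, M. Englert, T. Friedetzky, and L. Nagel. Multiple-choice balanced allocation in (almost) parallel. In *RANDOM*, 2012.

[5] P. Berenbrink, T. Friedetzky, C. Hahn, L. Hintze, D. Kaaser, P. Kling, and L. Nagel. Infinite balanced allocation via finite capacities. In *ICDCS*, 2021.

[6] P. Berenbrink, A. Czumaj, A. Steger, and B. Vöcking. Balanced allocations: The heavily loaded case. *SIAM Journal on Computing*, 35(6), 2006.

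[7] P. Berenbrink, T. Friedetzky, P. Kling, F. Mallmann-Trenn, L. Nagel, and C. Wastell. Self-stabilizing balls & bins in batches: The power of leaky bins. In *PODC*, 2016. arXiv:1603.02188.

[8] P. Berenbrink, T. Friedetzky, P. Kling, and L. Nagel. Balls and bins and the infinite process with random deletions. arXiv:2510.14798, 2025.

[9] A. Czumaj and V. Stemann. Randomized allocation processes. In *FOCS*, 1997.

[10] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

[11] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 72, 2012.

[12] G. Goren, S. Vargaftik, and Y. Moses. Distributed dispatching in the parallel server model. In *DISC*, 2020. arXiv:2008.00793.

[13] C. Lenzen and R. Wattenhofer. Tight bounds for parallel randomized load balancing. In *STOC*, 2011. arXiv:1102.5425.

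[14] J. D. C. Little. A proof for the queuing formula $L=\lambda W$. *Operations Research*, 9(3), 1961.

[15] D. Los and T. Sauerwald. Balanced allocations in batches: Simplified and generalized. In *SPAA*, 2022. arXiv:2203.13902.

[16] D. Los and T. Sauerwald. Balanced allocations with the choice of noise. In *PODC*, 2022.

[17] D. Los and T. Sauerwald. Balanced allocations in batches: The tower of two choices. In *SPAA*, 2023. arXiv:2302.04399.

[18] M. Luby. LT codes. In *FOCS*, 2002.

[19] M. Mitzenmacher. How useful is old information? *IEEE Transactions on Parallel and Distributed Systems*, 11(1), 2000.

[20] Y. Peres, K. Talwar, and U. Wieder. The $(1+\beta)$-choice process and weighted balls-into-bins. In *SODA*, 2010.

## A Auxiliary Results

**Theorem A.1 (Dubhashi and Ranjan [10]).** *Let $A_1,\dots,A_n$ be the numbers of balls in distinct bins after balls are placed independently according to arbitrary distributions. If the non-negative functions $f_i$ are all non-decreasing or all non-increasing, then $\mathbb E[\prod_if_i(A_i)]\le\prod_i\mathbb E[f_i(A_i)]$.*

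To apply this, we let a generator that creates no ball use an extra dummy bin. The next fact is standard.

**Lemma A.2.** *If $Q,Q'\ge0$ have the same distribution and $(Q'-Q)^+$ is integrable, then $\mathbb E[Q'-Q]\ge0$.*

*Proof.* The variables $\min\{Q',N\}-\min\{Q,N\}$ have mean zero, are at most $(Q'-Q)^+$, and converge to $Q'-Q$ as $N\to\infty$. Apply the reverse Fatou lemma. ∎

**Lemma A.3.** *Let $G,G'>0$ have the same distribution, and let $G$ be $\mathcal F$-measurable. Let $g>0$ and $\Delta\ge1$, and assume $G'\le e^\Delta G$. Suppose that, outside an event in $\mathcal F$ of probability at most $\delta$, one of the following holds:*

(i) *$G\le g$ and $\mathbb E[G'\mid\mathcal F]\le g$;*

(ii) *$\mathbb E[G'\mid\mathcal F]\le G$ and $\Pr(G'\le3G/4\mid\mathcal F)\ge1/2$.*

*Then $\Pr(G\ge y)=O(g/y+\Delta\delta)$ for every $y>0$.*

*Proof.* We may assume $y>g$. Let $\Lambda:=\ln(1+G'/y)-\ln(1+G/y)$. Then $\Lambda\le\Delta$, and $\mathbb E[\Lambda]\ge0$ by Lemma A.2. In case (i), $\mathbb E[\Lambda\mid\mathcal F]\le g/y$.

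In case (ii), write $\Lambda=\ln(1+\zeta)$ with $\zeta:=w(G'/G-1)$ and $w:=G/(y+G)$. We have $\ln(1+\zeta)\le\zeta-\min\{\zeta,0\}^2/2$. Given $\mathcal F$, the mean of $\zeta$ is at most zero, and $\zeta\le-w/4$ with probability at least $1/2$. Hence $\mathbb E[\Lambda\mid\mathcal F]\le-w^2/64$.

If $G\ge y$, then $w\ge1/2$ and case (i) is impossible. Therefore
$$0\le\frac gy+\Delta\delta-\frac{\Pr(G\ge y)-\delta}{256}.\qquad∎$$

## B Missing Proofs for the Random-Choice Process

*Proof of Claim 3.5.* We have $\Pr(D=k)=O(k^{-9/5})$ for $k\ge2$, uniformly in $\tau$. So $h(u)=O\bigl(\sum_{k\ge2}k^{-4/5}(1-u)^{k-1}\bigr)$, which gives both bounds in (a).

Let $N:=\tau^{-5/4}\in[1,\infty]$. Since $\int_\tau^1\omega^{-5/4}\,d\omega=4(N^{1/5}-1)$, we have $4(N^{1/5}-1)\le d\le4N^{1/5}$. With $d\ge2$, this gives $d/4\le N^{1/5}\le d$. Hence $D-1\le N\le d^5$, and Bernoulli's inequality proves (c).

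For (b), put $k:=\min\{N,1/u\}$. If $\omega>k^{-4/5}$, then $D-1\le1/u$, and so $(1-u)^{D-1}\ge1/4$. Integrating over these $\omega$ gives $h(u)\ge k^{1/5}-1$. We also have $h(u)\ge\Pr(D=2)\ge1-2^{-4/5}\ge1/3$. Together, these give $4h(u)\ge k^{1/5}\ge\min\{d,u^{-1/5}\}/4$. ∎

*Proof of Claim 3.6.* Let $w(x):=\min\{|x|/s,1\}$ and $w:=w(z)$, so that $|f_s'(z)|=w^2$. For $r\ge0$,
$$f_s'(z+r)-f_s'(z)\le\min\Bigl\{2,\ \frac rs\Bigl(2w+\frac rs\Bigr)\Bigr\}.$$
We integrate over $r\in[0,k]$ and use $wk^2/s\le w^2/32+8k^4/s^2$. This gives
$$f_s(z+k)\le f_s(z)+kf_s'(z)+w^2/32+\min\{2k,\,9k^4/s^2\}.\tag{16}$$

Next, $-\frac{\partial}{\partial r}f_r(x)=\frac23\min\{|x|/r,1\}^3$, which is at most $\frac83w(x)^2$ for $r\in[s/2,s]$. Since $w(z+k)\le w+\min\{k/s,1\}$ and $k$ is an integer,
$$f_{s-\kappa}(z+k)-f_s(z+k)\le\frac{16\kappa}3\bigl(w^2+\min\{k/s,1\}^2\bigr)\le w^2/32+\min\{k,\,k^4/s^2\}.\tag{17}$$
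Adding (16) and (17) proves the claim. ∎
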